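# A Short Proof that Proximal Splitting Methods Integrate Smooth Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

França, Robinson, and Vidal showed that ADMM, Davis-Yin splitting, and Tseng splitting are first-order integrators of the gradient flow that preserve its steady states. They showed the same for accelerated variants and a damped second-order flow. We give a shorter proof under the same assumptions: all gradients are Lipschitz, the terms treated proximally are convex, and the steady-state result for Tseng's method uses a small step size. Each iteration is exactly a gradient step in which the terms of the objective are evaluated at different points. These points merge as the step size tends to zero, which gives the order. They also merge as the iterates converge, which gives the steady states. For the damping $r/t$, the local error estimate necessarily excludes $t=0$. We show that trajectories starting there from rest still have a global error of first order on bounded time intervals.

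**Contents**

1. Introduction
2. Proximal Algorithms as Gradient Steps
3. Order of Accuracy and Steady States
4. Global Error and Monotone Operators
5. Final Remarks

## 1 Introduction

Many optimization algorithms can be understood through the differential equations that they approximate. The momentum methods of Polyak [1] and Nesterov [2], for instance, follow the motion of a particle subject to friction [1, 3]. França, Robinson, and Vidal [4, 5] extended this picture to three families of proximal algorithms:

- the alternating direction method of multipliers (ADMM) [6, 7];
- Davis-Yin splitting [8], which contains the forward-backward and Douglas-Rachford methods [9]; and
- Tseng splitting [10].

In [4], the order of accuracy is found by expanding the updates of each algorithm in the step size. Steady states are then treated by separate arguments about fixed-point operators. We obtain both properties from one exact identity.

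This identity has several precedents. Adding the substeps of a splitting scheme to put it in additive Runge-Kutta form is standard in numerical analysis [11]. Without acceleration, the ADMM considered here agrees after its first step with a Douglas stabilizing correction scheme, whose order and steady states are classical [11, 12]. In optimization, the identity for Davis-Yin splitting and the description of its fixed points appear in [8]. The identity for Tseng splitting is the extragradient form used by Solodov and Svaiter [13], and the formula for the ADMM multiplier is a familiar optimality condition [14, Section 3.3]. Our contribution is to show that these relations give the whole theorem in a few lines, for all three families, with or without acceleration.

### 1.1 Summary of main results

The problem of interest is

$$\min_{x\in\mathbb R^n}\{F(x)\equiv f(x)+g(x)+w(x)\}. \tag{1.1}$$

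Except in Section 4.2, we impose the following condition, which combines Assumptions 1.1 and 3.1 of [4].

**Assumption 1.1.** *The functions $f,g,w:\mathbb R^n\to\mathbb R$ have $L$-Lipschitz gradients, and $f$ and $g$ are convex.*

The algorithms are compared with the *gradient flow*

$$\dot x=-\nabla F(x) \tag{1.2}$$

and the *accelerated gradient flow*

$$\dot x=v,\qquad \dot v=-\eta(t)v-\nabla F(x). \tag{1.3}$$

The damping is either *decaying*, $\eta(t)=r/t$, or *constant*, $\eta(t)=r$, where $r>0$. The steady states of both flows are the zeros of $\nabla F$, with $v=0$ in (1.3).

The main result of [4] has two parts. The first says that each algorithm has local error $\mathcal O(h^2)$, at any positive time in the case of decaying damping. The second says that a convergent sequence of iterates yields a steady state, provided in Tseng's case that the step size is small. Table 1 shows where we prove these statements.

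| Statement in [4] | Argument in [4] | Here |
|---|---|---|
| Order (Theorems 3.3, 3.4, 3.7) | Expansion of each update, with the Tseng and non-accelerated cases left to analogy | Theorem 3.2: one argument for all cases |
| Steady states of Davis-Yin (Theorem 3.6) | A lemma on Cayley operators, identification of the iteration operator, and averagedness from [8] | Theorem 3.4: a limit in (2.1) |
| Steady states of Tseng splitting (Theorem 3.8) | A separate fixed-point calculation | Theorem 3.4: the same limit |
| Steady states of ADMM | Motivated by rebalanced splitting | Theorem 3.4: the same limit |

*Table 1: The parts of the main result and their proofs.*

These proofs use only the elementary facts in Section 1.2. We also use the same identity to justify two remarks in [4]. The global error is $\mathcal O(h)$ on $[0,T]$, with a start from rest for decaying damping, and the steady-state result for Davis-Yin extends to maximal monotone operators.

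### 1.2 Basic building blocks

For $\varphi\in\{f,g\}$ and $\lambda>0$, the *resolvent* $J_{\lambda\nabla\varphi}(u)$ is the unique minimizer of the strongly convex function $\varphi(y)+\|y-u\|^2/(2\lambda)$. Thus

$$y=J_{\lambda\nabla\varphi}(u)\iff y=u-\lambda\nabla\varphi(y). \tag{1.4}$$

Since $\nabla\varphi$ is monotone, we have $\|y-y'\|\le\|y-y'+\lambda(\nabla\varphi(y)-\nabla\varphi(y'))\|$ for all $y,y'$. Hence the resolvent is nonexpansive. The choice $y=J_{\lambda\nabla\varphi}(u)$ and $y'=u$ also gives

$$\|J_{\lambda\nabla\varphi}(u)-u\|\le\lambda\|\nabla\varphi(u)\|. \tag{1.5}$$

Let $h>0$ be the step size and let $t_k=kh$. Given $x_0$ and $v_0$, iteration $k$ computes $x_{k+1}$ from an extrapolated point $\hat x_k$, where

$$\hat x_k\equiv x_k+h\gamma_kv_k,\qquad v_{k+1}\equiv(x_{k+1}-x_k)/h. \tag{1.6}$$

As in [4], the parameters are

$$(\lambda,\gamma_k)=\begin{cases}(h,\ 0)&\text{for (1.2)},\\ (h^2,\ k/(k+r))&\text{for (1.3) with decaying damping},\\ (h^2,\ 1-rh)&\text{for (1.3) with constant damping}.\end{cases} \tag{1.7}$$

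Both accelerated choices satisfy the exact relation

$$\gamma_k=1-h\,\eta(t_k+rh). \tag{1.8}$$

### 1.3 Outline

Section 2 recalls the algorithms and derives their common form. Section 3 deduces the main result. Section 4 treats the two supplementary statements, which the main proof does not use.

## 2 Proximal Algorithms as Gradient Steps

We write every resolvent as the equation (1.4) and substitute. In each algorithm the outcome is

$$x_{k+1}=\hat x_k-\lambda G_k,\qquad G_k\equiv\nabla f(a_k)+\nabla g(b_k)+\nabla w(p_k), \tag{2.1}$$

for certain *evaluation points* $a_k,b_k,p_k$. The algorithms below are Algorithms 1–3 of [4], with the intermediate iterates renamed accordingly.

### 2.1 Accelerated ADMM

**Algorithm 1.** Given also $c_0\in\mathbb R^n$, iterate (1.6) together with

$$\begin{aligned}a_k&=J_{\lambda\nabla f}\big(\hat x_k-\lambda\nabla w(\hat x_k)+\lambda c_k\big),\\ x_{k+1}=b_k&=J_{\lambda\nabla g}(a_k-\lambda c_k),\\ c_{k+1}&=c_k+(b_k-a_k)/\lambda.\end{aligned}$$

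The first two lines say that

$$a_k-\hat x_k=-\lambda\big(\nabla f(a_k)+\nabla w(\hat x_k)-c_k\big),\qquad b_k-a_k=-\lambda\big(\nabla g(b_k)+c_k\big).$$

Their sum is (2.1) with $p_k=\hat x_k$. The second equation also turns the last update into

$$c_{k+1}=-\nabla g(x_{k+1}). \tag{2.2}$$

### 2.2 Accelerated Davis-Yin

**Algorithm 2.** Iterate (1.6) together with

$$\begin{aligned}a_k&=J_{\lambda\nabla f}(\hat x_k),\\ b_k&=J_{\lambda\nabla g}\big(2a_k-\hat x_k-\lambda\nabla w(a_k)\big),\\ x_{k+1}&=\hat x_k+b_k-a_k.\end{aligned}$$

The first two lines say that

$$a_k-\hat x_k=-\lambda\nabla f(a_k),\qquad b_k-a_k=(a_k-\hat x_k)-\lambda\big(\nabla g(b_k)+\nabla w(a_k)\big).$$

The last line is therefore (2.1) with $p_k=a_k$. Douglas-Rachford is the case $w=0$, and forward-backward is the case $f=0$.

### 2.3 Accelerated Tseng splitting

**Algorithm 3** (for $f=0$). Iterate (1.6) together with

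$$\begin{aligned}b_k&=J_{\lambda\nabla g}\big(\hat x_k-\lambda\nabla w(\hat x_k)\big),\\ x_{k+1}&=b_k-\lambda\big(\nabla w(b_k)-\nabla w(\hat x_k)\big).\end{aligned}$$

The first line says that $b_k=\hat x_k-\lambda(\nabla g(b_k)+\nabla w(\hat x_k))$. Substituting this in the second line cancels $\nabla w(\hat x_k)$ and gives (2.1) with $a_k=p_k=b_k$.

We have proved the following.

**Lemma 2.1.** *For every $\lambda>0$, each iteration of Algos. 1–3 satisfies (2.1), with the evaluation points specified above.*

## 3 Order of Accuracy and Steady States

Whenever the three evaluation points are close to a point $z$, the vector $G_k$ is close to $\nabla F(z)$. We apply this observation first as $h\to0$, and then as $k\to\infty$.

### 3.1 Small step sizes

The *state* of an algorithm is $x_k$ for (1.2) and $(x_k,v_k)$ for (1.3).

**Definition 3.1.** *An algorithm is a first-order integrator if, from any given state at any given time $t_k$ where the ODE is defined, one iteration differs from the exact solution at time $t_k+h$ by $\mathcal O(h^2)$.*

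This is [4, Definition 2.1] with order one. Our constants are uniform for $0<h\le1$ and for $x_k,v_k,c_k$ in bounded sets. With decaying damping, they are also uniform over $t_k\ge t_*$ for any fixed $t_*>0$. By (2.2), a bound on $x_k$ already bounds $c_k$ when $k\ge1$.

**Theorem 3.2.** *Under Assumption 1.1 and with the parameters (1.7), each of Algos. 1–3 is a first-order integrator of*

*(i) the accelerated gradient flow (1.3), for either damping;*

*(ii) the gradient flow (1.2), when $\gamma_k=0$ and $\lambda=h$.*

*Proof.* Read any of the three algorithms from the top. The argument of each resolvent in turn is $\hat x_k+\mathcal O(\lambda)$, and by (1.5) so is its value. Since $\lambda\le h$ and $\hat x_k=x_k+\mathcal O(h)$, all evaluation points are $x_k+\mathcal O(h)$. The gradients are Lipschitz, so

$$G_k=\nabla F(x_k)+\mathcal O(h). \tag{3.1}$$

In case (ii), the identity (2.1) is $x_{k+1}=x_k-hG_k$. In case (i), by (1.6) and (1.8), it is

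$$v_{k+1}=v_k-h\big(\eta(t_k+rh)v_k+G_k\big),\qquad x_{k+1}=x_k+hv_{k+1}. \tag{3.2}$$

On the right-hand sides, replace $G_k$ by $\nabla F(x_k)$, $\eta(t_k+rh)$ by $\eta(t_k)$, and $v_{k+1}$ by $v_k$. Each replacement changes the result by $\mathcal O(h^2)$, and what remains is the explicit Euler step. The exact solution is also within $\mathcal O(h^2)$ of that step, because its time derivative is Lipschitz on $[t_k,t_k+1]$. □

**Remark 3.3.** With decaying damping the ODE is undefined at $t=0$, and the local estimate does not extend to that time. For $n=1$, $f=g=0$, $w(x)=x$, and $v_0=0$, the algorithms give $v_1=-h$, whereas the exact velocity is $-h/(r+1)$. Theorem 4.1 shows that this does not affect the global order.

### 3.2 Convergent iterates

The step size is now fixed.

**Theorem 3.4.** *Let Assumption 1.1 hold, and fix $h>0$ and any of the choices (1.7). For Algo. 3, assume also that $\lambda L<1$.*

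*(i) Suppose that $x_k\to x_\infty$. Set $\bar x=x_\infty$ for Algos. 1 and 3, and $\bar x=J_{\lambda\nabla f}(x_\infty)$ for Algo. 2. Then*

$$a_k,b_k,p_k\to\bar x,\qquad \nabla F(\bar x)=0.$$

*Thus $\bar x$ is a steady state of (1.2) and (1.3), and it solves (1.1) if $F$ is convex.*

*(ii) Every zero $\bar x$ of $\nabla F$ arises in this way from a constant sequence of iterates.*

*Proof.* (i) Since $\gamma_k$ is bounded and $v_k\to0$, we have $\hat x_k\to x_\infty$. Hence $\lambda G_k=\hat x_k-x_{k+1}\to0$. It suffices to show that the evaluation points tend to $\bar x$, since then $G_k\to\nabla F(\bar x)$. This follows from the last line of each algorithm.

- In Algo. 1, both $b_k=x_{k+1}$ and $p_k=\hat x_k$ tend to $\bar x$. Moreover, $b_k-a_k=\lambda(c_{k+1}-c_k)\to0$ by (2.2).
- In Algo. 2, $a_k=J_{\lambda\nabla f}(\hat x_k)\to\bar x$, and $b_k-a_k=x_{k+1}-\hat x_k\to0$.
- In Algo. 3, $(1-\lambda L)\|b_k-\hat x_k\|\le\|x_{k+1}-\hat x_k\|\to0$.

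(ii) Take $v_0=0$. Start Algo. 1 at $x_0=\bar x$ with $c_0=-\nabla g(\bar x)$, Algo. 2 at $x_0=\bar x+\lambda\nabla f(\bar x)$, and Algo. 3 at $x_0=\bar x$. By (1.4), every resolvent returns $\bar x$, so the iterates do not move. □

This completes the proof of the main result. Two conditions in Theorem 3.4 deserve comment.

- The bound $\lambda L<1$ makes explicit the small step size required in [4, Theorem 3.8]. It cannot be weakened to $\lambda L\le1$. For $g=0$, $w(x)=L\|x\|^2/2$, and $\lambda=1/L$, Algo. 3 gives $x_{k+1}=\hat x_k$, so every point is fixed.
- In [4] the limit is also called a solution of (1.1), although $w$ is not assumed convex. Without convexity, this can only mean a critical point. For $f=g=0$ and $w(x)=\cos x$, all three algorithms can remain at the maximizer $x=0$.

## 4 Global Error and Monotone Operators

### 4.1 Global error

It is noted in [4, Definition 2.1] that the local estimate gives a global error $\mathcal O(h)$ on finite intervals. By Remark 3.3, this needs further argument when decaying damping is used from $t=0$. For Nesterov's gradient method, convergence to the ODE is proved in [3], and Feng and Gao [15] obtain the rate $\mathcal O(h\log(1/h))$ with a shifted index in $\gamma_k$. No logarithm appears below, because the defect caused by the singularity is proportional to the friction $1-\gamma_k$, which absorbs it.

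**Theorem 4.1.** *Let Assumption 1.1 hold. Fix $T>0$ and initial data $x_0,v_0,c_0$, with $v_0=0$ for decaying damping. Let $X\in C^1([0,T];\mathbb R^n)$ solve (1.2) or (1.3) on $(0,T]$, with $X(0)=x_0$ and, for (1.3), $\dot X(0)=v_0$. Then each of Algos. 1–3, with the corresponding parameters (1.7), satisfies*

$$\max_{t_k\le T}\|x_k-X(t_k)\|=\mathcal O(h)\qquad\text{as }h\to0.$$

*For (1.3), the same bound holds for $\|v_k-\dot X(t_k)\|$.*

*Proof.* Consider (1.3), and put $V=\dot X$ and $D=\eta V$. For constant damping, $D$ is Lipschitz because $\dot V$ is bounded. For decaying damping, integrating $(t^rV)'=-t^r\nabla F(X)$ gives

$$D(t)=-r\int_0^1s^r\,\nabla F(X(st))\,ds,$$

so $D$ extends to a Lipschitz function on $[0,T]$. In both cases $\dot V=-D-\nabla F(X)$ is Lipschitz. Hence, uniformly for $t_{k+1}\le T$,

$$\begin{aligned}V(t_{k+1})&=\gamma_kV(t_k)-\rho_k-h\nabla F(X(t_k))+\mathcal O(h^2),\\ X(t_{k+1})&=X(t_k)+hV(t_{k+1})+\mathcal O(h^2),\end{aligned} \tag{4.1}$$

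where $\rho_k\equiv hD(t_k)-(1-\gamma_k)V(t_k)$. For constant damping, $\rho_k=0$. For decaying damping, $V(t_k)=khD(t_k)/r$, and therefore $\rho_k=(1-\gamma_k)hD(t_k)$.

Take $h\le\min\{1,1/r\}$, so that $0\le\gamma_k\le1$. Define

$$M\equiv1+\max_{[0,T]}\|D\|,\qquad E_k\equiv\max\big\{\|x_k-X(t_k)\|,\ \|v_k-V(t_k)\|,\ Mh\big\}.$$

If $E_k\le1$, then $x_k$ and $v_k$ lie in a fixed bounded set. So does $c_k$, by (2.2). We may therefore use (3.1), whose derivation needed no lower bound on $t_k$. Subtracting the first line of (4.1) from $v_{k+1}=\gamma_kv_k-hG_k$ gives

$$\|v_{k+1}-V(t_{k+1})\|\le\gamma_kE_k+(1-\gamma_k)Mh+3LhE_k+\mathcal O(h^2)\le(1+\mathcal O(h))E_k,$$

where we used $h\le Mh\le E_k$. The second line of (4.1) then gives a bound of the same form for $\|x_{k+1}-X(t_{k+1})\|$.

Thus $E_{k+1}\le(1+Kh)E_k$ whenever $E_k\le1$, with $K$ independent of $h$ and $k$. Since $E_0=Mh$, induction yields $E_k\le Mhe^{Kt_k}$ for all $t_k\le T$, as soon as $Mhe^{KT}\le1$.

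For (1.2), set $M=1$ and omit the velocity from $E_k$. Subtract $X(t_{k+1})=X(t_k)-h\nabla F(X(t_k))+\mathcal O(h^2)$ from $x_{k+1}=x_k-hG_k$. When $E_k\le1$, this gives $E_{k+1}\le(1+3Lh)E_k+\mathcal O(h^2)\le(1+Kh)E_k$, and the same induction applies. □

### 4.2 Monotone operators

The argument for Davis-Yin also gives the preservation of zeros asserted in [4, Remark 4.3]. We use three standard facts about a maximal monotone operator on a real Hilbert space $H$ [16, Chapters 20, 21, and 23]:

- its resolvents are everywhere defined and nonexpansive;
- its graph is closed under sequences that converge in norm in the first component and weakly in the second; and
- it is locally bounded if its domain is $H$.

**Theorem 4.2.** *Let $A,B:H\rightrightarrows H$ and $C:H\to H$ be maximal monotone. Run Algo. 2 with these operators in place of $\nabla f,\nabla g,\nabla w$, with fixed $h>0$ and any of the choices (1.7). If $x_k\to x_\infty$ in norm, then $\bar x=J_{\lambda A}(x_\infty)$ satisfies $0\in(A+B+C)\bar x$. Every zero of $A+B+C$ arises in this way from a constant sequence.*

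*Proof.* The calculation in Section 2.2 gives

$$x_{k+1}=\hat x_k-\lambda(\alpha_k+\beta_k+Ca_k),\qquad \alpha_k=(\hat x_k-a_k)/\lambda\in Aa_k,\qquad \beta_k\in Bb_k.$$

As before, $\hat x_k\to x_\infty$ and $a_k,b_k\to\bar x$. Hence $\alpha_k$ converges to some $\alpha\in A\bar x$. The sequence $Ca_k$ is bounded, so a subsequence converges weakly, necessarily to $C\bar x$. Along this subsequence $\beta_k$ converges weakly to $-\alpha-C\bar x$, which therefore belongs to $B\bar x$.

Conversely, suppose that $\alpha\in A\bar x$ and $-\alpha-C\bar x\in B\bar x$. Starting from $x_0=\bar x+\lambda\alpha$ and $v_0=0$, both resolvents return $\bar x$, so the iterates are constant. □

## 5 Final Remarks

Under Assumption 1.1, the main result of [4] amounts to taking two limits in (2.1). Each term of the objective enters that identity with weight one, which accounts for first-order accuracy. The evaluation points merge when the iterates converge (with $\lambda L<1$ for Tseng's method), which accounts for the steady states. Acceleration only changes the point from which the step is taken, so it plays no part in the identity.

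As in [4], the steady-state results assume that the iterates converge. We make no claim about the order of accuracy for nonsmooth objectives, where the estimate (3.1) is unavailable.
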